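# Cluster-Robust Inference without the Clusters: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A researcher has estimated a coefficient in each of $q$ counties and fears that the estimates are correlated, but knows of no grouping of counties that is independent. Existing tests for the level of clustering cannot then be run. We determine what can still be learned when the estimates are jointly normal, as they are in the limit with large counties. Variances are unknown and unequal, and covariances are nonnegative. Each county is correlated with at most $m$ unidentified counties, where $m$ is given and $m/q\le p_0<1/2$. Studentizing by the cube root of the third sample moment gives an interval that is valid under all such dependence at once. If the estimates are in fact i.i.d., its expected length has order $m^{1/3}/\sqrt q$, against $m^{1/2}/\sqrt q$ for the usual worst-case correction. No valid interval improves on this order uniformly in the mean and variance. For $m\to\infty$ and $m/q\to0$, we characterize the exact constant. We also give a randomization test of independence that uses no coarse clusters and, in the same regime, attains the power envelope against hidden random effects. With covariances of either sign, $m^{1/3}$ becomes $m^{3/8}$, provided $m\le\min(q/8,q^{4/5})$.

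## 1 Introduction

A regression run separately in each of $q$ large sub-clusters gives estimates that behave like

$$Y=(Y_1,\dots,Y_q)'\sim N(\beta\mathbf 1,\Sigma). \tag{1}$$

If $\Sigma$ is diagonal, inference on $\beta$ can follow Ibragimov and Müller (2010) or Canay et al. (2017). A researcher who doubts that it is can apply a test for the level of clustering (Ibragimov and Müller 2016; Cai 2021a; MacKinnon et al. 2023).

All three tests ask for coarser clusters that are known to be independent. Cai (2021a, Remark 2) points out that these are not always available, and his test has no power when all sub-clusters are placed in one cluster. The original doubt has therefore moved up one level. Counties can be checked against states, but the dependence may follow industries or trade routes that the researcher does not observe.

This paper asks what remains possible without any coarse clusters. We assume only that covariances are nonnegative and that each sub-cluster is correlated with at most $m$ sub-clusters. The variance of the average $\bar Y$ can then be up to $m$ times its value under independence (Moulton 1986). With a single draw of $Y$ and no labels, it may seem that standard errors must be multiplied by $\sqrt m$.

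We show that the right factor is $m^{1/3}$. Suppose hidden groups of size $m$ have internal correlation $\rho$. They multiply the variance of $\bar Y$ by about $1+m\rho$. They also disturb the sample variance, but this is uninformative because the scale is unknown. The first visible trace is in the sample skewness, whose variance is multiplied by about $1+m\rho^3$. Correlation can thus hide up to $\rho\approx m^{-1/3}$, where it inflates the standard error by about $m^{1/3}$. Our results make this exact, and show that arbitrary variances and overlapping neighborhoods cannot hide more.

1. **A valid interval.** An interval based on the cube root of the third sample moment has guaranteed coverage in (1) whenever $m<q/2$. As $m/q\to0$, the critical value 2.95 suffices for 95% coverage. The latter result extends to regressions with bounded leverage (Theorems 1 and 2).
2. **The optimal length.** For $m/q\le p_0<1/2$, the shortest expected length that a valid confidence set can have under i.i.d. data, with unknown mean and variance, is of order $m^{1/3}/\sqrt q$. We characterize the constant when $m\to\infty$ and $m/q\to0$ (Theorem 3).
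3. **Negative correlation.** Without the sign restriction, the optimal order is $m^{3/8}/\sqrt q$ for $m\le\min(q/8,q^{4/5})$ (Theorem 4).
4. **A test without coarse clusters.** A worst-case randomization test of independence controls size for every $q$. When $m\to\infty$ and $m/q\to0$, it attains the power envelope against hidden random effects, and the envelope depends only on $m\rho^3$ (Theorem 5).

To our knowledge, these results are new. Earlier methods for unknown dependence use worst-case variance bounds (Aronow et al. 2018), assume that the mean is $\sqrt q$-consistent (Song 2016; Leung 2022), or learn the clusters from a long panel (Cai 2021b). The observation that correlation distorts the histogram of normal statistics is due to Efron (2007, 2010).

Section 2 presents the interval and Section 3 the optimal lengths. Section 4 presents the test. Section 5 discusses related work, and Section 6 concludes. All proofs are in the appendices.

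## 2 The Proposed Interval

### 2.1 Model and Assumptions

**Assumption 1.** The vector $Y$ satisfies (1), where $\beta\in\mathbf R$ and the positive semidefinite matrix $\Sigma$ are unknown.

Let $\mathcal S(m)$ be the set of covariance matrices with at most $m$ nonzero entries in each row, counting the diagonal. Let $\mathcal S_+(m)$ contain those members that have no negative entry. Write $p=m/q$.

**Assumption 2.** $\Sigma\in\mathcal S_+(m)$ for a given $m<q/2$.

The positions and sizes of the nonzero entries are unrestricted. Subject to the bound $m$ and the sign restriction, the assumption covers one-way clusters, multiway clusters, finite-range spatial dependence and networks. Some bound is needed, since a shock common to all sub-clusters cannot be told apart from $\beta$.

**Remark 1.** Suppose that $q$ is fixed and that sub-cluster estimators satisfy $\sqrt n(\hat\beta_j-\beta)_{j\le q}\to_d N(0,\Sigma)$, with positive variances. This is the large sub-cluster framework of the papers cited above. The events in Theorem 1(a) and (b) are closed and scale invariant, so bounds on their probabilities carry over to the $\hat\beta_j$ as $n\to\infty$. All statements in which $q$ grows concern model (1). We do not study limits in which $n$ and $q$ grow together.

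### 2.2 Statistic and Critical Value

Define

$$\hat s^2=\frac1q\sum_j(Y_j-\bar Y)^2,\qquad \hat\kappa_3=\frac1q\sum_j(Y_j-\bar Y)^3,\qquad W=\sqrt{\frac q6}\,\frac{\hat\kappa_3}{\hat s^3}.$$

Here $W$ is the classical skewness statistic. In place of a standard error we use

$$D=\Big(\frac{p\,|\hat\kappa_3|}{\sqrt6}\Big)^{1/3}=\frac{\hat s}{\sqrt q}\,\big(m|W|\big)^{1/3}.$$

Throughout, $Z_1$ and $Z_2$ are independent standard normals and $\alpha\in(0,1)$. Let $c_\alpha$ solve $P(|Z_1|>c_\alpha|Z_2|^{1/3})=\alpha$. Bounding the density of $Z_2$ by its maximum gives $c_\alpha^3\le4/(\pi\alpha)$, so $c_{0.05}<2.95$. Put $\theta_p=(1-p)(1-2p)$ and $v=\operatorname{Var}(\bar Y)$.

**Theorem 1.** Let Assumptions 1 and 2 hold, with $\Sigma\ne0$.

(a) For every $q$ and $t>0$,
$$P\big(|\bar Y-\beta|\ge tD\big)\le \frac{7}{t\,\theta_p^{1/3}}.$$

(b) Along any sequence of models with $m/q\to0$,
$$\limsup P\big(|\bar Y-\beta|\ge c_\alpha D\big)\le\alpha.$$

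(c) If all variances are at most $\sigma^2$, then $E[D]\le Cp^{1/3}\sigma^{2/3}v^{1/6}$ for an absolute constant $C$. If there are $q/m$ independent groups of size $m$, with common variance $\sigma^2$ and internal correlation $\rho\ge0$, then
$$E[D]\le\sigma\,\frac{m^{1/3}}{\sqrt q}\big(1+(m-1)\rho^3\big)^{1/6}.$$

By (c), with bounded variances the interval shrinks whenever $\bar Y$ is consistent. With $m=q/3$, for example, it protects against every partition into three equal clusters, yet has length of order $q^{-1/6}$ under independence. In the equal-groups model with $m\rho^3\ge1$, part (c) gives $E[D]\le2^{1/6}\sqrt v$. Not knowing the groups then costs only a constant factor.

The proof starts from the observation that each row of $\Sigma$, read as a data set, is nonnegative and mostly zero, and is therefore skewed. This forces $\hat\kappa_3$, as a cubic in the underlying shocks, to have large coefficients whenever $v$ is large. Such a cubic is rarely near zero. For (b), we show that in the critical cases it contains a normal component that is asymptotically independent of $\bar Y$.

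**Remark 2.** The restriction $m<q/2$ is needed for this statistic. Two equal clusters, each with identical entries, give $\hat\kappa_3=0$.

**Remark 3.** The proofs use joint normality. Since coverage is uniform in $\Sigma$, it extends to mixtures over $\mathcal S_+(m)$. These include randomly formed clusters and Student-$t$ cluster shocks.

### 2.3 Regressors That Vary across Sub-Clusters

A treatment is often constant within sub-clusters. Consider $Y=X\vartheta+U$, where $X$ is fixed with full column rank and $U\sim N(0,\Sigma)$. Let $\beta$ be a nonzero linear function of $\vartheta$, and write its OLS estimator as $\hat\beta=q^{-1}\sum_j\omega_jY_j$. Put $\|\omega\|_3=(q^{-1}\sum_j|\omega_j|^3)^{1/3}$. Compute $D$ with $\hat\kappa_3$ equal to the average cubed OLS residual.

**Theorem 2.** Suppose that $\Sigma\in\mathcal S_+(m)$ and that every leverage is at most $J/q$, for a fixed $J\ge1$. Along any sequence with $m/q\to0$,
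$$\limsup P\big(|\hat\beta-\beta|>c_\alpha\|\omega\|_3D\big)\le\alpha.$$

### 2.4 Implementation

When $m/q$ is small, the 95% interval is $\bar Y\pm2.95D$. Under i.i.d. data and for large $q$, its expected length is about $5.06\,\sigma m^{1/3}/\sqrt q$. The worst-case correction gives $3.92\,\sigma m^{1/2}/\sqrt q$, which is longer for every $m\ge5$. The finite-sample constant in Theorem 1(a) is much larger, and we have not optimized it.

The result can also be reported as a sensitivity analysis. Let $t=\sqrt q\,\bar Y/\hat s$. The interval excludes zero whenever

$$m<\frac{|t|^3}{2.95^3\,|W|}.$$

The size of hidden cluster that a finding can withstand thus grows as the cube of its $t$-statistic. Under the worst-case correction it grows as the square. Like Student's interval with one degree of freedom, our interval can be very short by chance. Its coverage accounts for this, and it may always be enlarged.

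## 3 The Price of Not Knowing the Clusters

### 3.1 Nonnegative Correlation

Call a confidence set $\mathcal C(Y)$ *valid over* $\mathcal S$ if it covers $\beta$ with probability at least $1-\alpha$ for all $\beta$ and all $\Sigma\in\mathcal S$. We measure its cost when the feared dependence is absent:

$$L(\mathcal S)=\inf_{\mathcal C\text{ valid over }\mathcal S}\ \sup_{\beta,\ \sigma>0}\ \frac{E_{\beta,\sigma^2I}|\mathcal C|}{\sigma}.$$

Here $|\mathcal C|$ is Lebesgue measure. The supremum reflects that location and scale are unknown. No invariance is imposed on $\mathcal C$.

Let $\ell_\alpha$ be the infimum of $2E[b(|Z_2|)]$ over nondecreasing functions $b:[0,\infty)\to[0,\infty)$ such that

$$P\Big(\sqrt\tau\,|Z_1|\le b\big(\sqrt{1+\tau^3}\,|Z_2|\big)\Big)\ge1-\alpha\quad\text{for all }\tau>0. \tag{2}$$

**Theorem 3.** Let Assumption 1 hold.

(a) For each $p_0<1/2$ there are positive constants $c,C$, depending only on $\alpha$ and $p_0$, such that for all $1\le m\le p_0q$,
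$$c\,\frac{m^{1/3}}{\sqrt q}\le L(\mathcal S_+(m))\le C\,\frac{m^{1/3}}{\sqrt q}.$$

(b) If $m\to\infty$ and $m/q\to0$, then
$$L(\mathcal S_+(m))=(\ell_\alpha+o(1))\,\frac{m^{1/3}}{\sqrt q}.$$
The constant is approached by intervals of the form $\bar Y\pm\hat s\,m^{1/3}q^{-1/2}\,b(|W|)$.

(c) The constant satisfies
$$2\sqrt{2/\pi}\,\cos(\pi\alpha/2)\cot^{1/3}(\pi\alpha/2)\le\ell_\alpha\le2c_\alpha E|Z_2|^{1/3}.$$
In particular, $3.71\le\ell_{0.05}\le5.05$.

By (b), no feature of the data beyond the first three sample moments can improve the leading term. The upper bound in (c) is the asymptotic length of $\bar Y\pm c_\alpha D$. At the 95% level, this simple interval is therefore within a factor 1.37 of the optimum.

### 3.2 Correlation of Either Sign

Negative correlations can cancel in the third moment, so we turn to the fourth. Let $\hat\kappa_4=q^{-1}\sum_j(Y_j-\bar Y)^4-3\hat s^4$.

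**Theorem 4.** Let Assumption 1 hold and let $m\le q/8$. The interval
$$\bar Y\pm\frac5\alpha\Big(\frac{p^{3/2}|\hat\kappa_4|}{1-7p}\Big)^{1/4}$$
is valid over $\mathcal S(m)$, and $L(\mathcal S(m))\le Cm^{3/8}/\sqrt q$. If also $m\le q^{4/5}$, then $L(\mathcal S(m))\ge c\,m^{3/8}/\sqrt q$. The positive constants $c,C$ depend only on $\alpha$.

The factor $\sqrt m$ is thus unnecessary even when covariances within the hidden clusters are unrestricted.

## 4 A Test for the Level of Clustering without Coarse Clusters

We now test $H_0$: $\Sigma$ is diagonal. Following Cai (2021a), we use sign changes and take the worst case over the unknown $\beta$. We restrict this search to a confidence set, as in Berger and Boos (1994).

For $a\in\mathbf R^q$, let $\operatorname{pv}(a)$ be the fraction of sign vectors $g\in\{-1,1\}^q$ with $|\sum_jg_ja_j|\ge|\sum_ja_j|$. For $\lambda\in\mathbf R$, put

$$e_j(\lambda)=Y_j-\lambda,\qquad e^*_j(\lambda)=e_j(\lambda)\Big(e_j(\lambda)^2-\frac3q\sum_ie_i(\lambda)^2\Big).$$

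The test rejects if

$$\sup\big\{\operatorname{pv}(e^*(\lambda)):\ \operatorname{pv}(e(\lambda))>\alpha/q\big\}\le\alpha-\alpha/q. \tag{3}$$

A *hidden random effects alternative* has $\lceil q/m\rceil$ independent groups whose sizes differ by at most one. All $Y_j$ have the same variance, and the correlation within groups is $\rho>0$. The groups, mean and variance are unknown.

**Theorem 5.** Let Assumption 1 hold.

(a) For every $q$ and every diagonal $\Sigma$, test (3) rejects with probability at most $\alpha$.

(b) Suppose that $\Sigma\in\mathcal S_+(m)$ with $m/q\le p_0<1/2$. If $\sum_{i,j}\Sigma_{ij}^3\big/\sum_j\Sigma_{jj}^3\to\infty$, its power tends to one.

(c) Let $m\to\infty$, $m/q\to0$ and $m\rho^3\to\tau^3\in[0,\infty)$. Against hidden random effects, its power tends to
$$2\Phi\Big(-\frac{z_{1-\alpha/2}}{\sqrt{1+\tau^3}}\Big). \tag{4}$$

(d) In the regime of (c), take any sequence of tests with level $\alpha$ under every $N(\beta\mathbf 1,\sigma^2I)$. There are hidden random effects alternatives, with correlation $\rho(1+o(1))$, along which the limit superior of their power is at most (4).

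**Remark 4.** In this regime, correlations with $m^{-1}\ll\rho\ll m^{-1/3}$ make the variance inflation diverge. Yet no test can guarantee power above its level against them. Passing a check that uses no labels therefore cannot justify conventional standard errors. The interval of Section 2 involves no pre-test and covers this range.

## 5 Comparison with Existing Work

The tests of Ibragimov and Müller (2016), Cai (2021a) and MacKinnon et al. (2023) exploit known coarse clusters, and remain the natural choice when these exist. Theorem 5 measures what is left without them.

Aronow et al. (2018) bound the variance of a linear estimator over dependency graphs with given degrees. They do not assume normal observations. When only the bound $m$ is available, that approach gives length of order $\sqrt{m/q}$. Song (2016) and Leung (2022) need no graph, but their $\sqrt q$-consistency condition fails when $m\rho\to\infty$. Kojevnikov and Song (2023) prove impossibility with a single unrestricted cluster, and give a positive result with two known large clusters.

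Efron (2007, 2010) and Azriel and Schwartzman (2015) use Hermite expansions to describe the empirical distribution of correlated normal variables. The heuristic in our introduction comes from that expansion. We add coverage that is uniform over unknown variances and dependence, together with matching lower bounds.

Wang et al. (2026) study intervals for a normal mean when an unknown fraction of independent observations is shifted. They use moment matching, as our lower bounds do, and find that an unknown variance slows the rate from $n^{-1/4}$ to at best $n^{-1/8}$. Their model has an uncontaminated majority, whereas in ours every observation may carry a hidden shock. Hidden pairs also arise in the broken sample problem (Bai and Hsing 2005; Jiao et al. 2025). Our lower bounds use the comparison of Han and Niles-Weed (2024) between permutation mixtures and product measures.

## 6 Conclusion

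In the normal model that underlies inference with large sub-clusters, a bound on the size of the coarse clusters can substitute for knowledge of their membership. With nonnegative correlation, the price under independence is a factor of order $m^{1/3}$, and it cannot be reduced. We have not determined the best critical value for fixed $m/q$, or the optimal length with negative correlation when $m>q^{4/5}$. The accuracy of $c_\alpha$ in small samples also remains to be studied.

## References

Aronow, P. M., F. W. Crawford and J. R. Zubizarreta (2018). Confidence intervals for linear unbiased estimators under constrained dependence. *Electronic Journal of Statistics* 12.

Azriel, D. and A. Schwartzman (2015). The empirical distribution of a large number of correlated normal variables. *JASA* 110.

Bai, Z. and T. Hsing (2005). The broken sample problem. *Probability Theory and Related Fields* 131.

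Berger, R. L. and D. D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. *JASA* 89.

Cai, Y. (2021a). A modified randomization test for the level of clustering. arXiv:2105.01008.

Cai, Y. (2021b). Panel data with unknown clusters. arXiv:2106.05503.

Canay, I. A., J. P. Romano and A. M. Shaikh (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* 85.

Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbf R^n$. *Mathematical Research Letters* 8.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. *JASA* 102.

Efron, B. (2010). Correlated z-values and the accuracy of large-scale statistical estimates. *JASA* 105.

Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Ibragimov, R. and U. K. Müller (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics* 28.

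Ibragimov, R. and U. K. Müller (2016). Inference with few heterogeneous clusters. *Review of Economics and Statistics* 98.

Jiao, S., Y. Wu and J. Xu (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

Kojevnikov, D. and K. Song (2023). Some impossibility results for inference with cluster dependence with large clusters. arXiv:2109.03971.

Leung, M. P. (2022). Dependence-robust inference using resampled statistics. *Journal of Applied Econometrics* 37.

Lieb, E. H. and J. P. Solovej (2016). Proof of the Wehrl-type entropy conjecture for symmetric $SU(N)$ coherent states. *Communications in Mathematical Physics* 348.

MacKinnon, J. G., M. Ø. Nielsen and M. D. Webb (2023). Testing for the appropriate level of clustering in linear regression models. arXiv:2301.04522.

Moulton, B. R. (1986). Random group effects and the precision of regression estimates. *Journal of Econometrics* 32.

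Nourdin, I. and G. Peccati (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Nourdin, I. and J. Rosiński (2014). Asymptotic independence of multiple Wiener–Itô integrals and the resulting limit laws. *Annals of Probability* 42.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Song, K. (2016). Ordering-free inference from locally dependent data. Working paper.

Wang, Q., S. Chai and C. Gao (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.

# Appendices

Write the errors as $U_j=u_j'z$, where $z\sim N(0,I_q)$ and $u_i'u_j=\Sigma_{ij}$. Let $\overline{U^k}=q^{-1}\sum_jU_j^k$. For a symmetric tensor $T$ of order $d$, put $T(z)=\langle T,z^{\otimes d}\rangle$ and let $\|T\|$ be its Euclidean norm.

For $d=3,4$, the statistic $\hat\kappa_d$ is a homogeneous polynomial $T_d(z)$. Define

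$$A_d=\frac1q\sum_ju_j^{\otimes d},\qquad\text{so that}\qquad\|A_d\|^2=\frac1{q^2}\sum_{i,j}\Sigma_{ij}^d .$$

Throughout, $v=q^{-2}\sum_{i,j}\Sigma_{ij}$. At most a fraction $p$ of the entries of $\Sigma$ are nonzero. Hölder's inequality therefore gives

$$v^d\le p^{d-1}\|A_d\|^2, \tag{5}$$

for $d=3$ on $\mathcal S_+(m)$ and for $d=4$ on $\mathcal S(m)$.

## A Proof for Theorem 1(a) and (c)

The first lemma is an explicit inequality of the type proved by Carbery and Wright (2001).

**Lemma 1.** Let $T$ be symmetric of order $d$ with $\|T\|=1$, and let $a$ be a unit vector. For $t>0$,
$$P\big(|T(z)|^{1/d}\le1/t\big)\le3/t,\qquad P\big(|a'z|\ge t|T(z)|^{1/d}\big)\le5/t .$$

*Proof.* Let $\tilde z$ be an independent copy of $z$ and put $\zeta=z-i\tilde z$. For each angle $\phi$, the vector $z_\phi=\operatorname{Re}(\zeta e^{i\phi})$ is standard normal. Moreover $|T(z_\phi)|=|Q(e^{2i\phi})|$, where $Q(x)=2^{-d}T(\zeta x+\bar\zeta)$. This polynomial has degree $d$ and leading coefficient $2^{-d}T(\zeta)$, which is almost surely nonzero.

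We use two facts about logarithmic capacity (Ransford 1995, Theorems 5.2.5 and 5.3.2). For a monic polynomial $P$ of degree $d$, the set $\{|P|\le s^d\}$ has capacity $s$. A compact subset of the unit circle with length $2\pi f$ has capacity at least $\sin(\pi f/2)\ge f$. Hence, given $\zeta$, the fraction of angles with $|T(z_\phi)|^{1/d}\le\epsilon$ is at most $2\epsilon|T(\zeta)|^{-1/d}$.

Since $|a'z_\phi|\le|a'\zeta|$, the two probabilities are at most
$$\frac2tE|T(\zeta)|^{-1/d}\qquad\text{and}\qquad\frac2tE\big[|a'\zeta|\,|T(\zeta)|^{-1/d}\big].$$

Lieb and Solovej (2016) prove that $Ef(|T(y)|^2)\le Ef(|y_1|^{2d})$ when $y$ is uniform on the complex unit sphere and $f$ is convex on $[0,1]$. By monotone approximation, this applies to negative powers. As $|\zeta|$ is independent of $\zeta/|\zeta|$, it follows that for $0<s<2$,
$$E|T(\zeta)|^{-s/d}\le E|\zeta_1|^{-s}=2^{-s/2}\Gamma(1-s/2).$$

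Taking $s=1$ bounds the first probability by $\sqrt{2\pi}/t$. For the second, use Hölder's inequality with exponents $4$ and $4/3$, and $E|a'\zeta|^4=8$. The bound is $2^{5/4}\Gamma(1/3)^{3/4}/t<5/t$. ∎

**Lemma 2.** In model (1), $\|T_3\|\ge\theta_p\|A_3\|$ on $\mathcal S_+(m)$ if $p<1/2$. On $\mathcal S(m)$, $\|T_4\|\ge(1-7p)\|A_4\|$.

*Proof.* Setting $z=u_i$ makes the error vector equal to row $i$ of $\Sigma$. Thus $T_d(u_i)$ is the $d$th sample cumulant of that row. Let $r_k=q^{-1}\sum_j\Sigma_{ij}^k$. Zero rows contribute nothing, so assume the row is nonzero.

For a nonnegative row, $r_2^2\le r_1r_3$. Hölder's inequality also gives $x:=(r_1^3/r_3)^{1/2}\le p$. Therefore
$$T_3(u_i)=r_3-3r_2r_1+2r_1^3\ge r_3(1-x)(1-2x)\ge\theta_pr_3 .$$

For a general row, $|r_k|\le p^{1-k/4}r_4^{k/4}$ for $k\le4$, and $r_2\ge r_1^2$. Therefore
$$T_4(u_i)=r_4-4r_3r_1-3r_2^2+12r_2r_1^2-6r_1^4\ge(1-7p)r_4 .$$

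The average of $T_d(u_i)$ over $i$ is $\langle T_d,A_d\rangle$, and the average of $r_d$ is $\|A_d\|^2$. The Cauchy–Schwarz inequality completes the proof. ∎

**Part (a).** Lemma 2 and (5) give $\|T_3\|\ge\theta_pv^{3/2}/p>0$. Hence
$$D\ge6^{-1/6}\theta_p^{1/3}\sqrt v\,\big|T_3(z)/\|T_3\|\big|^{1/3}.$$
Also $\bar Y-\beta=\sqrt v\,a'z$ for a unit vector $a$. Apply Lemma 1 and note that $5\cdot6^{1/6}<7$.

**Part (c).** We have $|\hat\kappa_3|\le|\overline{U^3}|+3\,\overline{U^2}\,|\bar U|$. The identity
$$E[U_i^3U_j^3]=6\Sigma_{ij}^3+9\Sigma_{ii}\Sigma_{jj}\Sigma_{ij}$$
gives $E(\overline{U^3})^2\le15\sigma^4v$. Cauchy–Schwarz gives $E[(\overline{U^2}\,\bar U)^2]\le C\sigma^4v$. The first claim follows from $E[D]\le p^{1/3}(E\hat\kappa_3^2/6)^{1/6}$.

With equal groups, the residuals have covariances $\Sigma_{ij}-v$, equal variances and zero sum. The same identity gives
$$\frac{E\hat\kappa_3^2}{6}=\frac1{q^2}\sum_{i,j}(\Sigma_{ij}-v)^3\le\|A_3\|^2=\frac{\sigma^6(1+(m-1)\rho^3)}{q}.$$
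The inequality uses $q^{-2}\sum\Sigma_{ij}^2\ge v^2$. ∎

## B Proof for Theorems 1(b) and 2

We work in the setting of Theorem 2, which contains (1) as the case $J=1$ and $\omega_j=1$. Write $T=T_3$ and $A=A_3$, and normalize $\|\omega\|_3=1$. The hat matrix $H$ satisfies $|H_{ij}|\le J/q$. Since $\omega=H\omega$, we also have $|\omega_j|\le J$.

For any set $\mathcal E$ of pairs, Hölder's inequality gives

$$\frac1{q^2}\sum_{\mathcal E}|\omega_i\omega_j|\Sigma_{ij}\le\Big(\frac1{q^2}\sum_{\mathcal E}\Sigma_{ij}^3\Big)^{1/3}\Big(\frac1{q^2}\sum_{\mathcal E:\,\Sigma_{ij}\neq0}|\omega_i\omega_j|^{3/2}\Big)^{2/3}. \tag{6}$$

The last factor is at most $p^{2/3}$, because $2|\omega_i\omega_j|^{3/2}\le|\omega_i|^3+|\omega_j|^3$.

Next, $T=q^{-1}\sum_j(u_j-\mu_j)^{\otimes3}$, where $\mu_j=\sum_lH_{jl}u_l$ satisfies $|\mu_i'\mu_j|\le J^2v$. Expanding the cube gives $A$ and seven other terms. A term with $k$ factors $\mu_j$ has squared norm at most $(J^2v)^kq^{-2}\sum_{i,j}\Sigma_{ij}^{3-k}$. By (5) and $q^{-2}\sum\Sigma_{ij}^2\le p^{1/3}\|A\|^{4/3}$, this is at most $J^6p\|A\|^2$. Thus

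$$\|T-A\|\le7J^3\sqrt p\,\|A\|. \tag{7}$$

Put $S=(\hat\beta-\beta)/\sqrt p$ and $R=\hat\kappa_3/\sqrt{6p}$, so that $D=\sqrt p\,|R|^{1/3}$.

**Lemma 3.** Suppose that $p\to0$, $\|A\|^2=O(p)$ and $\operatorname{Var}(S)\to\tau$. Suppose also that one of the following holds:

(i) $\tau>0$, in which case we set $\gamma=\tau^{3/2}$;

(ii) $m\to\infty$ and $q^{-1}\operatorname{tr}\Sigma=m^{1/3}$, in which case we set $\gamma=(1+\tau^3)^{1/2}$.

Then, for every nondecreasing, left-continuous and unbounded $b:[0,\infty)\to[0,\infty)$,
$$\liminf P\big(|S|<b(|R|)\big)\ge P\big(\sqrt\tau|Z_1|<b(\gamma|Z_2|)\big).$$

*Proof.* We pass to subsequences freely. Let $I_3(T)$ be the projection of $T(z)$ on the third Wiener chaos, so that $E[I_3(T)I_3(T')]=6\langle T,T'\rangle$. Then $R=I_3(T)/\sqrt{6p}+a'z$ for some vector $a$. The first term has bounded variance by (7). If $|a|\to\infty$, then $|R|\to\infty$ in probability and the claim is immediate. We therefore take $|a|$ bounded.

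*Step 1: removing influential rows.* Fix a large $K$, and define
$$G=\Big\{i:\frac1q\sum_j\Sigma_{ij}^3\le Kp\Big\},\qquad B=\frac1q\sum_{i\in G}u_i^{\otimes3}.$$
By Markov's inequality, the complement of $G$ contains a fraction $O(1/K)$ of the indices. By (6) and $|\omega_j|\le J$, pairs outside $G\times G$ contribute $O(pK^{-2/3})$ to $\operatorname{Var}(\hat\beta)$. Applying (6) to $G\times G$ then gives
$$\liminf\|B\|^2/p\ge\big(\tau-O(K^{-2/3})\big)^3 .$$

In case (ii), diagonal pairs contribute at most $J^2m^{1/3}/q=o(p)$ to $\operatorname{Var}(\hat\beta)$. The off-diagonal terms of $\|B\|^2$ alone therefore satisfy the last bound. Moreover,
$$\frac1q\sum_{i\notin G}\Sigma_{ii}\le O(K^{-2/3})\,(q\|A\|^2)^{1/3}=O(K^{-2/3}m^{1/3}).$$
By Jensen's inequality, the diagonal terms of $\|B\|^2$ add at least
$$\frac1q\Big(\frac1q\sum_{i\in G}\Sigma_{ii}\Big)^3\ge p\big(1-O(K^{-2/3})\big)^3.$$
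In both cases $\liminf\|B\|/\sqrt p\ge\gamma_K>0$, where $\gamma_K\uparrow\gamma$ as $K\to\infty$.

*Step 2: no direction dominates $B$.* For $i\in G$ and $k=1,2$, Hölder's inequality gives $q^{-1}\sum_j\Sigma_{ij}^k\le K^{k/3}p$. Take a unit vector $x$ and put $y_i=u_i'x$. The sum $\sum_{i\in G}y_i^2$ is at most the largest eigenvalue of $\Sigma_{GG}$, and hence at most its largest row sum. Therefore
$$\|B(x,\cdot,\cdot)\|^2=\frac1{q^2}\sum_{i,j\in G}y_iy_j\Sigma_{ij}^2\le K^{2/3}p\cdot\frac1q\sum_{i\in G}y_i^2\le Kp^2 .$$
Viewed as a $q\times q^2$ matrix, $B$ thus has operator norm $\|B\|_{\rm op}=o(\|B\|)$.

*Step 3: an independent normal component.* The argument follows the contraction criterion of Nourdin and Rosiński (2014). Put $F=I_3(B)/(\sqrt6\|B\|)$. Nonnegativity gives $\langle A,B\rangle\ge\|B\|^2$. By (7),
$$\gamma':=E[FR]=\frac{\langle T,B\rangle}{\sqrt p\,\|B\|}\ge\gamma_K-o(1).$$
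Write $R=\gamma'F+R'$. Both $R'$ and $S$ are uncorrelated with $F$, and all variances are bounded.

Let $V=t_0F+t_1R'+t_2S$, which has the form $I_3(B')+a_1'z$ with $\|B'\|$ and $|a_1|$ bounded. By the product formula for Wiener chaos (Nourdin and Peccati 2012, Chapter 2),
$$\langle\nabla I_3(B),\nabla V\rangle=18\langle B,B'\rangle+9I_4(B\tilde\otimes_1B')+36I_2(B\tilde\otimes_2B')+3I_2(B(a_1,\cdot,\cdot)).$$
Here $\tilde\otimes_k$ is the symmetrized contraction of $k$ indices. Each of the last three kernels has norm $O(\|B\|_{\rm op})$. By Step 2, $\langle\nabla F,\nabla V\rangle/3\to E[FV]=t_0$ in $L^2$.

Gaussian integration by parts now gives
$$E[Fe^{iV}]=\tfrac i3E\big[\langle\nabla F,\nabla V\rangle e^{iV}\big]=it_0E[e^{iV}]+o(1).$$
The characteristic function $\varphi$ of any limit of $(F,R',S)$ therefore satisfies $\partial\varphi/\partial t_0=-t_0\varphi$. In the limit, $F$ is standard normal and independent of $(R',S)$.

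*Step 4: conclusion.* The set $\{(x,w):|x|<b(|w|)\}$ is open, so the portmanteau theorem applies. In the limit, condition on $(R',S)$. The set $\{w:b(|w|)\le|S|\}$ is a symmetric interval, possibly empty. Its probability under $N(R',\gamma'^2)$ is at most its probability under $N(0,\gamma_K^2)$. This proves the claim with $\gamma_K$ in place of $\gamma$. Let $K\to\infty$ and use left-continuity. ∎

To prove the two theorems, rescale so that $\operatorname{Var}(S)=1$. Zero variance is impossible in Theorem 1 and trivial in Theorem 2. Along a subsequence with $\|A\|^2/p\to\infty$, Lemma 1 and (7) give $|R|\to\infty$ in probability, so coverage tends to one. Along a subsequence with $\|A\|^2=O(p)$, apply Lemma 3(i) with $b(w)=c_\alpha w^{1/3}$. ∎

## C How Clusters Hide

This appendix gives the construction behind all three lower bounds.

Assign the indices uniformly at random to $r=\lceil q/m\rceil$ groups, with fixed sizes that differ by at most one. The group shares $w_k$ satisfy
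$$\frac p{1+p}\le\frac1r\le\sum_kw_k^2\le p.$$
Draw $\beta$ uniformly from $[-1,1]$ and $s$ uniformly from $[1,1+d]$, where $0<d\le1$. Let $V_k$ and $\varepsilon_j$ be standard normal, and let the $\xi_j$ be i.i.d. in $[-1,1]$. All these draws are independent. For $0<\rho\le1/16$, set

$$Y_j=\beta+\sqrt\rho\,\xi_jV_{k(j)}+\sqrt{s-\rho\xi_j^2}\;\varepsilon_j. \tag{8}$$

Given $\beta$, $s$, the $\xi_j$ and the groups, $Y$ satisfies (1) with $\Sigma\in\mathcal S(m)$. If $\xi\equiv1$, it is a hidden random effects alternative with correlation $\rho/s$, and $\Sigma\in\mathcal S_+(m)$.

Put $M=E[\xi]\sum_kw_kV_k$. Independently of everything above, draw $(\beta',s')$ from the same prior and then $Y'\sim N(\beta'\mathbf 1,s'I)$. Let $W'$ be the skewness statistic of $Y'$. Write $\phi_a$ for the $N(0,a)$ density, and put $\mathcal L_\tau=\phi_{1+\tau^3}/\phi_1$.

**Lemma 4.** Fix $\epsilon>0$.

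(a) Let $d=1$. Suppose either that $\xi\equiv1$ and $\rho=\tau m^{-1/3}$, or that $E\xi^3=0$, $m\le q^{4/5}$ and $\rho=\tau m^{-1/4}$. For some $\tau>0$ depending only on $\epsilon$, the laws of $(\beta,Y)$ and $(\beta'-\sqrt\rho M,Y')$ are within total variation $\epsilon$.

(b) Let $\xi\equiv1$, $d=m^{-1/6}$, $m\to\infty$, $p\to0$ and $m\rho^3\to\tau^3<\infty$. There is a finite $K$ such that, for any measurable functions $\psi_q$ with values in $[0,1]$,
$$E\psi_q(\beta,Y)\le E\Big[\psi_q\big(\beta'-\sqrt{\rho p}\,Z_1,\,Y'\big)\min\{K,\mathcal L_\tau(W')\}\Big]+\epsilon+o(1).$$
Here $Z_1$ is independent of $(\beta',Y')$.

*Proof. Step 1: replacing the partition by i.i.d. labels.* Condition on $(V,\beta,s)$. Let $f_k$ be the density of an observation in group $k$, and put $f=\sum_kw_kf_k$. Then $Y$ is a uniformly permuted vector of independent draws.

Consider the $q\times q$ matrix with entries $q^{-1}\int f_{k(i)}f_{k(j)}/f$, and let its eigenvalues be $1=\lambda_1\ge\lambda_2\ge\dots\ge0$. Han and Niles-Weed (2024, Section 1.2) show that, if $\lambda_2<1$,
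$$1+\chi^2\big(\text{law of }Y\,\|\,f^{\otimes q}\big)\le\prod_{i\ge2}(1-\lambda_i)^{-1}.$$
Taking the trace gives $\sum_{i\ge2}\lambda_i=\sum_kw_k\chi^2(f_k\|f)=:\iota$. The product is at most $1/(1-\iota)$ when $\iota<1$.

By joint convexity of $\chi^2$ and its formula for two normals with equal variance,
$$\iota\le\sum_{k,l}w_kw_l\big(e^{2\rho(V_k-V_l)^2}-1\big),\qquad E\iota\le(1-8\rho)^{-1/2}-1 .$$
We may thus take $Y$ to be conditionally i.i.d. from $f$. The total variation cost vanishes as $\rho\to0$, uniformly in $q$ and $m$.

*Step 2: comparing $f$ with a normal density.* Let $h_l$ be the orthonormal Hermite polynomials, and put $\bar h_l=\sum_kw_kh_l(V_k)$. Then $E\bar h_l^2\le p$ for $l\ge1$. Under $f$, the moment generating function of $Y_j-\beta$ is $e^{st^2/2}\Psi(t\sqrt\rho)$, where
$$\Psi(t)=\sum_kw_kE_\xi\,e^{t\xi V_k-t^2\xi^2/2}=1+\sum_{l\ge1}E[\xi^l]\,\bar h_l\,\frac{t^l}{\sqrt{l!}} .$$
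Hence $f$ has mean $\beta+\sqrt\rho M$ and variance $s+\rho\Delta\ge s-\rho$, where $\Delta=\sqrt2E[\xi^2]\bar h_2-M^2$. Let $g$ be the normal density with this mean and variance. Every normal component of $f$ has variance at most $s<2(s-\rho)$, so $f/g\in L^2(g)$.

Define $\eta_l$ by
$$e^{-tM-t^2\Delta/2}\Psi(t)=\sum_{l\ge0}\eta_l\frac{t^l}{\sqrt{l!}} .$$
Then $\eta_0=1$, $\eta_1=\eta_2=0$, and $\eta_3=E[\xi^3]\bar h_3-(3M\Delta+M^3)/\sqrt6$. Let $\tilde y$ denote $y$ standardized under $g$, and put $\tilde\rho=\rho/(s+\rho\Delta)\le2\rho$. Comparing generating functions gives

$$\frac fg(y)=1+\sum_{l\ge3}\tilde\rho^{\,l/2}\eta_lh_l(\tilde y). \tag{9}$$

The event $\sum_{l\ge1}2^{-l}\bar h_l^2\le K_0p$ has probability at least $1-1/K_0$. Work on this event, with constants depending only on $K_0$. We have $|M|+|\Delta|\le C\sqrt p$. Cauchy–Schwarz gives $|\Psi(t)-1|\le\sqrt{K_0p}\,e^{|t|^2}$ for complex $t$. Therefore
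$$\big|e^{-tM-t^2\Delta/2}\Psi(t)-1\big|\le C\sqrt p\,e^{C|t|^2}.$$
Cauchy's estimate on $|t|=\sqrt l$, together with the formula for $\eta_3$, yields

$$|\eta_l|\le C_1^l\sqrt p\quad(l\ge3),\qquad|\eta_3-E[\xi^3]\bar h_3|\le Cp. \tag{10}$$

For small $\rho$, (9) and (10) give $q\chi^2(f\|g)\le Cm\rho^3$. If $E\xi^3=0$, they give $q\chi^2(f\|g)\le C(qp^2\rho^3+m\rho^4)$. In either case of (a), the relevant bound is $O(\tau^3)$. By Pinsker's inequality, we may replace $f^{\otimes q}$ by $g^{\otimes q}$ in (a) at arbitrarily small cost, choosing first $K_0$ large and then $\tau$ small.

*Step 3: absorbing the mean and variance.* Suppose that $Y$ is conditionally i.i.d. from $g$. Given $V$, the law of $(\beta+\sqrt\rho M,\,s+\rho\Delta)$ is a translate of the uniform prior. The laws of $(V,\beta,Y)$ and $(V,\beta'-\sqrt\rho M,Y')$ are therefore within total variation
$$E\big[\sqrt\rho|M|/2+\rho|\Delta|/d\big]\le\sqrt\rho+3\rho/d .$$
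This proves (a). In (b), this bound is $o(1)$.

*Step 4: the limit in (b).* Now $\sqrt6\,\eta_3=\sum_kw_k(V_k-M)^3$, which depends only on the differences $V_k-V_l$. Put $\Lambda=\sqrt q\,\rho^{3/2}\eta_3$. By (10) and Lyapunov's theorem, $\Lambda\to_dN(0,\tau^3)$.

Since $\tilde\rho/\rho\to_p1$ and $m\rho^4\to0$, equation (9) gives $f/g-1=q^{-1/2}(\Lambda h_3+\varrho)$. Under $g$, the remainder $\varrho$ has mean zero and second moment $o_p(1)$.

Let $a_j=(f/g)(Y_j)-1$, with the $Y_j$ drawn from $g$. Then $q^{-1/2}\sum_jh_3(\tilde Y_j)=W+o_p(1)$. It follows that $\sum_ja_j=\Lambda W+o_p(1)$, that $\sum_ja_j^2=\Lambda^2+o_p(1)$, and that $\max_j|a_j|=o_p(1)$. Hence
$$\prod_j\frac fg(Y_j)=e^{\Lambda W-\Lambda^2/2}+o_p(1).$$
Under $g$, the statistic $W$ is independent of $\Lambda$ and asymptotically standard normal. The likelihood ratio and its limit in law both have mean one, so the ratio is uniformly integrable. For large $K$, we may replace it by $\min\{K,e^{\Lambda W-\Lambda^2/2}\}$ at a cost of $\epsilon+o(1)$.

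Steps 1 and 3 now give
$$E\psi_q(\beta,Y)\le E\big[\psi_q(\beta'-\sqrt\rho M,Y')\min\{K,e^{\Lambda W'-\Lambda^2/2}\}\big]+\epsilon+o(1).$$

Given the differences $V_k-V_l$, the variable $M$ is normal with variance $1/r\sim p$. Its conditional mean has second moment $\sum_kw_k^2-1/r=o(p)$. At total variation cost $o(1)$, we may therefore replace $M$ by $\sqrt p\,Z_1$, independent of $\Lambda$.

Finally, $E\min\{K,e^{\Lambda w-\Lambda^2/2}\}$ converges locally uniformly in $w$, by boundedness and equicontinuity. The limit is at most $\min\{K,\mathcal L_\tau(w)\}$. Since $W'$ is tight, (b) follows. ∎

## D Proof for Theorems 3 and 4

Write $\delta=m^{1/3}/\sqrt q$.

**Theorem 3(a) and Theorem 4.** The upper bound in Theorem 3(a) follows from Theorem 1(a) and the bound $E\hat\kappa_3^2\le6\sigma^6/q$ for i.i.d. normal data.

For Theorem 4, coverage is trivial if $v=0$. Otherwise Lemma 2 and (5) give $\|T_4\|\ge(1-7p)v^2p^{-3/2}$, and Lemma 1 gives validity. For i.i.d. normal data $E|\hat\kappa_4|\le C\sigma^4/\sqrt q$. The expected length is thus at most a constant times $\sigma p^{3/8}q^{-1/8}=\sigma m^{3/8}/\sqrt q$.

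For the lower bounds, take $\xi\equiv1$ in Theorem 3. In Theorem 4, take $\xi=1/2$ with probability $8/9$ and $\xi=-1$ otherwise, so that $E\xi=1/3$ and $E\xi^3=0$. A valid set covers $\beta$ under the mixture (8) with probability at least $1-\alpha$. Lemma 4(a) with $\epsilon=(1-\alpha)/2$ gives
$$\frac{1-\alpha}2\le P\big(\beta'-\sqrt\rho M\in\mathcal C(Y')\big)\le\frac{E|\mathcal C(Y')|}{\sqrt{2\pi\rho\operatorname{Var}(M)}} .$$
The last step uses that $M$ is normal and independent of $(\beta',Y')$. Since $\operatorname{Var}(M)\ge p/18$ and $s'\le2$, we obtain $L\ge c\sqrt{\rho p}$. This is the stated order in each case.

**Theorem 3(b), lower bound.** Take valid sets along a subsequence on which $\sup_{\beta,\sigma}E|\mathcal C|/(\sigma\delta)\to\ell<\infty$. With the prior of Lemma 4(b), define measures on $\mathbf R^2$ by
$$\nu_q(dx,dw)=P\big(\beta'-\delta x\in\mathcal C(Y'),\ W'\in dw\big)\,dx .$$
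They have mass at most $\ell+o(1)$ and are dominated by $dx\,P(W'\in dw)$. A further subsequence converges vaguely to a measure $\psi(x,w)\phi_1(w)\,dx\,dw$, with $0\le\psi\le1$ and mass at most $\ell$.

Fix $\tau>0$. Apply Lemma 4(b) to the coverage indicator with $\rho=\tau m^{-1/3}$, so that $\sqrt{\rho p}=\sqrt\tau\,\delta$. This gives
$$1-\alpha\le\int\phi_\tau(x)\min\{K,\mathcal L_\tau(w)\}\,d\nu_q+\epsilon+o(1).$$
Domination makes the tails of this integral uniformly small, so we may pass to the limit. As $\epsilon$ is arbitrary,
$$\iint\psi(x,w)\,\phi_\tau(x)\,\mathcal L_\tau(w)\,\phi_1(w)\,dx\,dw\ge1-\alpha\quad\text{for all }\tau>0 .$$

Put $b_0(w)=\frac12\int\psi(x,w)\,dx$. Replacing $\psi$ by $\mathbf 1\{|x|\le b_0(w)\}$ preserves the mass and cannot lower these integrals. Next, let $b$ be nondecreasing with $b(|Z_2|)$ distributed as $b_0(Z_2)$. Each $\mathcal L_\tau(w)$ increases in $|w|$. By the rearrangement inequality, replacing $b_0(w)$ by $b(|w|)$ cannot lower the integrals either. Thus $b$ satisfies (2), and $\ell\ge2Eb(|Z_2|)\ge\ell_\alpha$.

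**Theorem 3(b), upper bound.** Let $b$ satisfy (2). We may take it left-continuous. For $\epsilon>0$ and a large constant $N$, put
$$\tilde b(w)=\min\{b(w),N\}+\epsilon(1+w).$$

We claim that $\tilde b$ satisfies (2) with some $\alpha'<\alpha$. For $\tau$ above some $\tau_0$, the term $\epsilon w$ alone gives coverage $1-\alpha/2$. On $(0,\tau_0]$, the coverage of $b+\epsilon$ is continuous, strictly exceeds $1-\alpha$, and tends to one as $\tau\to0$. It therefore exceeds $1-\alpha$ by a fixed margin. Truncation at a large enough $N$ costs less than this margin.

Consider the interval $\bar Y\pm\hat s\delta\,\tilde b(|W|)$, taken to be $\{\bar Y\}$ if $\hat s=0$. Take any sequence of nonzero $\Sigma\in\mathcal S_+(m)$, scaled so that $q^{-1}\operatorname{tr}\Sigma=m^{1/3}$. Put $\hat a=\hat s/m^{1/6}=O_p(1)$. In the notation of Appendix B, $W=R/\hat a^3$, and the interval covers when $|S|\le\hat a\,\tilde b(|R|/\hat a^3)$. After passing to a subsequence, there are two cases.

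- Suppose $\|A\|^2/p\to\infty$. Then $|R|\to_p\infty$ by Lemma 1 and (7), and so $|W|\to_p\infty$. The half-length is at least $\epsilon|W|^{2/3}D$. Coverage tends to one by Theorem 1(a).
- Suppose $\|A\|^2=O(p)$. Then $v=O(p)$ and $\operatorname{Var}(\overline{U^2})=2q^{-2}\sum\Sigma_{ij}^2=O(p)$, so $\hat a\to_p1$. Take a further subsequence on which $\operatorname{Var}(S)$ converges. Apply Lemma 3(ii) to $w\mapsto c\,\tilde b(cw)$ and let $c\uparrow1$. The limiting coverage is at least $1-\alpha'$.

Since $\alpha'<\alpha$, the interval is valid for all large $q$.

For i.i.d. normal data, $\hat s$ is independent of $W$ and $E\hat s\le\sigma$. Also $W\to_dN(0,1)$ with $EW^2\le1$. As $\tilde b$ is monotone and grows linearly, the expected length divided by $\sigma\delta$ has limit superior at most $2E\tilde b(|Z_2|)\le2Eb(|Z_2|)+4\epsilon$. Let $\epsilon\to0$ and take the infimum over $b$.

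**Theorem 3(c).** The function $c_\alpha w^{1/3}$ satisfies (2), which gives the upper bound. For the lower bound, keep only the constraint with $\tau^{3/2}=\cot(\pi\alpha/2)$. The region
$$|x|\le\sqrt\tau\cos(\pi\alpha/2)\,|w|$$
is an upper level set of $\phi_\tau(x)\mathcal L_\tau(w)$. Its coverage is $P(|Z_1|\le\tau^{3/2}|Z_2|)=1-\alpha$. By the Neyman–Pearson lemma, it has the least $\phi_1(w)\,dx\,dw$ measure among regions with that coverage. This measure equals the stated bound. ∎

## E Proof for Theorem 5

**Part (a).** Under $H_0$, the law of $e(\beta)$ is invariant to sign changes. A sign change of $e(\beta)$ induces the same sign change of $e^*(\beta)$. Both $\operatorname{pv}(e(\beta))$ and $\operatorname{pv}(e^*(\beta))$ are therefore valid $p$-values. Rejection requires that the first be at most $\alpha/q$ or the second be at most $\alpha-\alpha/q$.

For the remaining parts, Hoeffding's inequality gives

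$$\operatorname{pv}(a)\le2\exp\Big(-\frac{(\sum_ja_j)^2}{2\sum_ja_j^2}\Big). \tag{11}$$

For large $q$, every $\lambda$ in the search set of (3) thus satisfies $|\bar Y-\lambda|\le C\hat s\sqrt{\log q/q}$. The set contains $\bar Y$, so it is nonempty. Direct expansion gives, uniformly over this set,

$$\frac1{\sqrt q}\sum_je_j^*(\lambda)=\sqrt q\,\big(\hat\kappa_3-2(\bar Y-\lambda)^3\big)=\sqrt q\,\hat\kappa_3+o(\hat s^3). \tag{12}$$

**Part (b).** The ratio in the hypothesis is at most $m$, so $q\to\infty$. Uniformly over the search set, both $\hat s^6$ and $q^{-1}\sum_je_j^*(\lambda)^2$ are at most $C\,\overline{U^6}=O_p(q^{-1}\sum_j\Sigma_{jj}^3)$. Lemmas 1 and 2 give $q^{-1}\sum_{i,j}\Sigma_{ij}^3=q\|A\|^2=O_p(q\hat\kappa_3^2)$. By (12), the exponent in (11) for $e^*(\lambda)$ diverges in probability, uniformly in $\lambda$.

**Part (c).** Scale the variance to one. Each sample moment of $U$ has variance $O(p)$, and so converges to the corresponding normal moment. Uniformly over the search set, it follows that $q^{-1}\sum_je_j^*(\lambda)^2\to_p6$ and $q^{-1}\sum_j|e_j^*(\lambda)|^3=O_p(1)$. The Berry–Esseen theorem and (12) then give $\operatorname{pv}(e^*(\lambda))=2\Phi(-|W|)+o_p(1)$, uniformly in $\lambda$.

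Next, $\bar U=O_p(m^{1/3}/\sqrt q)$ and $\overline{U^2}-1=O_p(m^{1/6}/\sqrt q)$. Hence
$$\sqrt{q/6}\;\hat\kappa_3=\frac1{\sqrt q}\sum_jh_3(U_j)+O_p(\sqrt p).$$
The leading term has variance tending to $1+\tau^3$. It is a sum over $r\to\infty$ independent groups of nearly equal size. Each group contributes a cubic in normal variables, whose fourth moment is at most a constant times its squared variance. Lyapunov's theorem gives $W\to_dN(0,1+\tau^3)$, and (4) follows.

**Part (d).** Let $\psi_q(Y)$ be the tests, so that $E\psi_q(Y')\le\alpha$. Put $\mathcal L=\min\{K,\mathcal L_\tau\}$ and $k=\mathcal L(z_{1-\alpha/2})$. Then
$$E[\psi_q(Y')\mathcal L(W')]\le k\alpha+E(\mathcal L(W')-k)_+\ \longrightarrow\ E\big[\mathcal L(Z_2)\mathbf 1\{|Z_2|>z_{1-\alpha/2}\}\big].$$
The limit is at most (4). By Lemma 4(b), the average power under (8) has limit superior at most (4). This average is over hidden random effects alternatives with correlation $\rho/s$, where $1\le s\le1+m^{-1/6}$. For each $q$, choose one at which the power is no larger than the average. ∎
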